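# How many scattered outliers can the convex Huber relaxation of network localization reject?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range-based localization can be made robust by convexifying a Huber cost term by term, as in the STRONG method of Soares and Gomes. We determine how many scattered outliers this estimator can withstand. In dimension $p\ge2$, with $m$ sensor–anchor ranges and a common Huber radius, the limit is of order $m^{p/(p-1)}$, however many inter-sensor ranges are available. In every network, a larger number of evenly spread ranges that are too short by more than the Huber radius forces position errors. A cubic grid attains the limit. With otherwise exact data and vanishing Huber radius, it is recovered exactly despite order $m^{p/(p-1)}$ outliers of arbitrary value in its central part. This holds for all well-separated outliers and, on large enough grids, for random ones with high probability. Past the threshold, $k$ random outliers that are short by about $b$ cause a mean error of order at least $bk^{1/p}$ on the same grid, provided the contamination rate, the noise and the Huber radius are small.

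**Keywords:** network localization, robust estimation, Huber function, convex relaxation, lower bounds, equilibrium stresses

## 1. Introduction

A robust estimator is expected to let good measurements outvote bad ones, so that a larger network tolerates more outliers. We show that term-by-term convexification destroys this property. In the convexified cost, a measurement can pull two nodes together but cannot push them apart. The pull of a range that is too short therefore cannot be absorbed locally, and must be carried to the anchors. We find, up to constant factors, how many such pulls a given number of anchor measurements can hold.

### 1.1. Related work

Soares and Gomes [1] minimize a convex underestimator of the Huber localization cost, which was also derived by Yousefi et al. [2]. It is the robust counterpart of the disk relaxation [3], and is close to the second-order cone relaxation studied by Tseng [4]. The guarantees in [1] concern the convergence of two distributed algorithms and the gap between optimal costs. Robustness is supported by simulations with ten sensors, one of which reports 20% of its true ranges. We are not aware of an earlier bound on the number of outliers that this estimator can reject in terms of its anchor measurements. Bahreinian and Tron [5] study exact $L_1$ recovery from relative positions, a linear problem where the present obstruction does not arise.

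Our methods come from the statics of cable networks. Certifying a configuration by an equilibrium stress goes back to Connelly [6]; see So and Ye [7] for the link with convex duality. Bouchitté et al. [8] characterize the loads that cable webs can support by testing against monotone vector fields. Our impossibility proof uses a particular field of this kind. It can be read as a many-center form of the monotonicity formula for stationary networks [9].

The exponent has two precedents in mechanics. Ronceray et al. [10] predict, by a scaling argument checked in simulations, that contractile units of density $\varrho$ in a rope-like network generate a stress of order $\varrho^{1-1/p}$. This is the scaling that we prove for the estimator, in both directions. Serre [11] bounds a sum of "determinantal masses" of the nodes of a tensioned graph by the boundary force to the power $p/(p-1)$. Those masses vanish where the tensioned directions do not span the space, so they do not count links under high tension.

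### 1.2. Contributions

Our results concern the minimizers of the convex cost, so they do not depend on the algorithm that computes them.

1. We prove a **limit valid for every network**: only $O(m^{p/(p-1)})$ evenly spread short outliers can be rejected. When the anchor ranges are accurate, no other common convex loss does better (Section 3).
2. We give a **matching construction** in every dimension $p\ge2$. It is a bounded-degree grid that corrects order $m^{p/(p-1)}$ separated outliers in its central part. On large enough grids it corrects as many random ones, with no logarithmic loss (Sections 4 and 5.1).
3. We show **error amplification past the threshold** on this grid: for small noise and Huber radius, the mean error is at least of order $k^{1/p}$ times the size of an outlier (Section 5.2).

## 2. Discrepancy measure

A network consists of sensors, anchors and a set $\mathcal E$ of links. Each link joins a sensor to another sensor or to an anchor. The sensor–anchor links form the set $\mathcal E_A$, and $m=|\mathcal E_A|$. A configuration $x$ places each node in $\mathbb R^p$, with the anchors at their known positions. The true configuration is $x^\star$.

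A link $e=ij$ has length $\ell_e(x)=\|x_i-x_j\|$, true length $\ell_e^\star$ and measured range $d_e>0$. Its *deficit* is $b_e=\ell_e^\star-d_e$. A set of links is *$\delta$-separated* if their true midpoints are pairwise at least $\delta$ apart. The letters $C,c$ denote positive constants that depend only on $p$. In hypotheses, $C$ is large enough and $c$ is small enough.

For a Huber radius $D\ge0$, let

$$H_D(r)=\max_{0\le\theta\le1}\left(\theta r-\tfrac12D\theta^2\right),\qquad f_D(x)=\sum_{e\in\mathcal E}H_D(\ell_e(x)-d_e).\tag{1}$$

For $D>0$, $H_D(r)$ is $0$ for $r\le0$, is $r^2/(2D)$ on $[0,D]$, and is $r-D/2$ afterwards. Thus $Df_D$ is the cost of [1] with all radii equal to $D$. For $D=0$ we get $H_0(r)=r_+$, the $L_1$ relaxation also considered there. We always have $H_D(r)\le r_+$. An *estimate* $\hat x$ is any minimizer of $f_D$.

Write $n_{ij}=(x_i-x_j)/\ell_{ij}(x)$. A *stress* at $x$ is a family of real tensions $t_e$ such that $\sum_jt_{ij}n_{ij}=0$ at every sensor $i$. Links of zero length must have zero tension and are left out of all sums. For any vectors $v_i$ attached to the nodes, grouping terms by node gives

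$$\sum_{ij\in\mathcal E}t_{ij}\langle v_i-v_j,n_{ij}\rangle=\sum_{ai\in\mathcal E_A}t_{ai}\langle v_a,n_{ai}\rangle,\tag{2}$$

where $a$ denotes the anchor. The optimality condition for (1) says that there is a stress at $\hat x$ with

$$t_e\in\partial H_D(\ell_e(\hat x)-d_e)\subset[0,1].\tag{3}$$

A short range is *rejected* when its residual $\ell_e(\hat x)-d_e$ exceeds $D$. Its tension is then $1$.

## 3. Limits of the convex underestimator

We first bound the tension that scattered links can carry.

**Proposition 1.** *Let $t\ge0$ be a stress at $x$. Let $S$ be a set of links whose midpoints in $x$ are pairwise at least $\delta$ apart and lie in a ball of radius $\rho$. Then*

$$\sum_{e\in S}t_e\le\Big(\frac\rho\delta+\frac12\Big)\sum_{e\in\mathcal E_A}t_e.$$

*Proof.* Center the ball at the origin and let $z_e$ be the midpoint of $e$. Define

$$\phi_e(y)=\|y-z_e\|+\frac{2\langle y,z_e\rangle-\|z_e\|^2}{\delta},\qquad\phi=\max_{e\in S}\phi_e.$$

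The function $\phi$ is convex and $(1+2\rho/\delta)$-Lipschitz. For $e'\ne e$, put $r=\|z_e-z_{e'}\|\ge\delta$. Then $\phi_{e'}(z_e)-\phi_e(z_e)=r-r^2/\delta\le0$. Hence $\partial\phi(z_e)$ contains $\partial\phi_e(z_e)$, which is the unit ball centered at $2z_e/\delta$.

Apply (2) with $v_i\in\partial\phi(x_i)$. Every term on the left is nonnegative, because $\partial\phi$ is monotone. For $e=ij\in S$, comparison with the subgradients $2z_e/\delta\pm n_{ij}$ at $z_e$ gives

$$\langle v_i-2z_e/\delta,n_{ij}\rangle\ge1,\qquad\langle v_j-2z_e/\delta,n_{ij}\rangle\le-1.$$

So the left side of (2) is at least $2\sum_St_e$. The right side is at most $(1+2\rho/\delta)\sum_{\mathcal E_A}t_e$. ∎

Equality holds for evenly spaced links on a straight chain between two anchors.

### 3.1. Separated outliers

**Theorem 2.** *In any network, let $S$ be a $\delta$-separated set of links with deficits at least $b>0$ and true midpoints in a ball of radius $\rho$.*

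1. *If $D<b$, then for every estimate, all but at most $m(2\rho/\delta+1)$ links of $S$ have an endpoint with position error at least $\min\{\delta/4,(b-D)/2\}$. The other ranges may be arbitrary.*
2. *Replace $H_D$ by any finite convex loss that vanishes exactly on $(-\infty,0]$. Suppose that $|b_e|\le\sigma<b$ on $\mathcal E_A$ and $|S|>m(2\rho/\delta+1)$. Then every minimizer has a position error of at least $\min\{\delta/4,(b-\sigma)/3\}$ at some sensor.*

*Proof.* If the endpoints of some links of $S$ move by less than $\delta/4$, their midpoints stay $\delta/2$ apart, inside a ball of radius $\rho+\delta/4$. Proposition 1 then applies to these links at $\hat x$, with factor $2\rho/\delta+1$.

For the first claim, take the links of $S$ whose two endpoints have errors below the stated value. Their residuals exceed $D$, so their tensions in (3) equal $1$. The anchor tensions sum to at most $m$.

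For the second claim, suppose that the largest error $\eta$ is below the stated value. Residuals on $S$ are at least $b-2\eta$, and residuals on $\mathcal E_A$ are at most $\eta+\sigma<b-2\eta$. The optimality condition again gives a nonnegative stress made of subgradients of the loss. By convexity, every tension on $S$ is positive and at least as large as every anchor tension. Proposition 1 gives $|S|\le m(2\rho/\delta+1)$, a contradiction. ∎

For $k$ evenly spread outliers, $\rho/\delta$ is of order $k^{1/p}$. Accurate localization then requires $k=O(mk^{1/p})$, that is, $k=O(m^{p/(p-1)})$.

Link-dependent radii $D_e$, as allowed in [1], give tensions in $[0,D_e]$. Let $U$ be any set of sensors that contains the endpoints of $S$, and treat all other nodes as anchors in Proposition 1. The first claim then holds with $D=\max_SD_e$, and with $m$ replaced by the sum of the radii of the links leaving $U$, divided by $\min_SD_e$. Enlarging only the anchor radii therefore moves the bottleneck to the next cut.

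### 3.2. Random outliers

Given a set $\mathcal E_0$ of links, we speak of *random outliers with mean $k$* when each link of $\mathcal E_0$ is an outlier independently with probability $\varepsilon=k/|\mathcal E_0|$.

**Corollary 3.** *Let the true midpoints of $\mathcal E_0$ lie in a cube partitioned into $q^p$ cells of side $\delta$. Assume that $q\le Kk^{1/p}$ and that each cell holds at most $|\mathcal E_0|/k$ midpoints. Consider random outliers with mean $k$ and deficits at least $b>D$. With probability at least $1-e^{-k/16}$, for every estimate, at least*

$$2^{-p-2}k-m\left(K\sqrt p\,k^{1/p}+1\right)$$

*outliers have an endpoint with error at least $\min\{\delta/4,(b-D)/2\}$.*

*Proof.* A cell with expected outlier count $\mu\le1$ is occupied with probability at least $1-e^{-\mu}\ge\mu/2$. By Chernoff's bound, at least $k/4$ cells are occupied with the stated probability. At least a fraction $2^{-p}$ of them have the same index parities. Choosing one outlier from each of these gives a $\delta$-separated set. Apply Theorem 2 with $2\rho/\delta=q\sqrt p$. ∎

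## 4. A network that attains the limit

Let $h\ge2$ be even, and let $N\ge2ph$ be a multiple of $h$. Write $Q(r)=[-r,r]^p$. The *grid* has the nodes $\mathbb Z^p\cap Q(N)$ and radio range $\sqrt2$. It therefore has *axis* links of length $1$ and *diagonal* links of length $\sqrt2$. Its anchors are the points of $h\mathbb Z^p$ on the boundary of $Q(N)$, so

$$c(N/h)^{p-1}\le m\le C(N/h)^{p-1}.\tag{4}$$

From now on, all stresses are taken at $x^\star$. We will (A) introduce an elementary stress, (B) use it to spread the tension of the anchors over the interior, and (C) use it again to concentrate that tension on one link.

### 4.1. Frames and roofs

A *self-stress* is a finitely supported stress on the infinite grid that is balanced at every node. Take a rectangle in a coordinate plane, possibly reduced to a segment or a point. Move its four sides outward by the same distance. The resulting *frame* has tension

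- $1$ on each inner side, with coinciding sides adding up,
- $\sqrt2$ on the four segments joining corresponding corners,
- $-1$ on each outer side.

The forces cancel at every corner. A frame is thus a self-stress whenever its segments are chains of links. We also allow the frame around the center of a unit square, whose corner segments merge into two diagonal links. Frames are instances of Maxwell's stresses on projected polyhedra [12].

Let $\Gamma$ be a straight chain of links in a coordinate plane, and let $R\ge1$ be an integer. Consider the frames with inner rectangle $\Gamma$ whose corner segments have $1,\dots,R$ links. The *roof* of $\Gamma$ is half their average. It equals $1$ on $\Gamma$. It lies in $[0,1/\sqrt2]$ on four segments that leave the ends of $\Gamma$ at $45^\circ$. It equals $-1/(2R)$ on $R$ disjoint rectangles, whose sides are parallel or perpendicular to $\Gamma$.

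### 4.2. Background stress

Coordinates are written as superscripts. The *order* of an axis link parallel to axis $\mu$ is one plus the number of its coordinates $z^\nu$, $\nu\ne\mu$, that are not multiples of $h$.

**Lemma 4.** *The grid has a stress $\beta$ with $0\le\beta\le1/20$ such that $\beta_e\ge ch^{1-q}$ for every axis link $e$ of order $q$ in $Q(N-(q-1)h)$, for $q=1,\dots,p$.*

*Proof.* Start with tension $1$ on all links of order $1$. They form straight chains between anchors, so this is a stress.

Suppose that we have a stress with values in $[0,C]$ that satisfies the lower bounds up to order $q<p$. Put $M=N-(q-1)h$. For all $\mu\ne\nu$ and integers $a$, consider the rectangles in $Q(M)$ given by

$$|z^\mu|\le M,\qquad ah\le z^\nu\le(a+1)h.$$

Here the other coordinates are fixed integers, at most $q-1$ of them outside $h\mathbb Z$. All sides consist of links of order at most $q$. Each link lies in at most $C$ of these rectangles.

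For each rectangle, average the frames that have it as outer rectangle, with offsets $1,\dots,h/2$. The average is $-1$ on the sides and lies in $[0,2]$ elsewhere. It is at least $2/h$ on each link parallel to axis $\mu$ with $ah<z^\nu<(a+1)h$ and $|z^\mu|\le M-h$. Every link of order $q+1$ in $Q(M-h)$ is of this kind for some rectangle.

Add $c'h^{1-q}$ times the sum of these averages, with $c'$ so small that no side loses more than half of its tension. This completes the induction step. At the end, rescale by a constant. ∎

### 4.3. Concentrating tension on a link

Given a link $e$ and an integer $R\ge1$, let $B_e$ be the ball of radius $C_1R$ around its midpoint. The constant $C_1\ge2$ is fixed by the next lemma. The *spine* of $e$ is the set of links in $B_e$ whose supporting lines pass within distance $2$ of that midpoint. It contains $e$.

**Lemma 5.** *For each sign there is a self-stress $G_e^\pm=\pm\mathbf 1_e+P_e+Z_e$, with all terms supported in $B_e$, such that:*

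1. *$P_e\ge0$ is supported on the spine and vanishes at $e$. It is at most $1/\sqrt2$ for the sign $+$, and at most $4$ for the sign $-$.*
2. *$|Z_e|\le C/R$. Moreover, $Z_e\ge0$ on diagonal links and $Z_e\ge-CR^{1-p}$ on axis links.*

*Proof.* We start in a coordinate plane that contains $e$, say that of axes $1$ and $2$. For the sign $+$, take the roof of $e$. For the sign $-$, take a square with side $e$ and the frame that joins its center to its sides, and add the roofs of its other three sides.

In both cases, let $P_e$ be the part carried by links at $45^\circ$ to $e$. Property 1 holds, since $\sqrt2+3/\sqrt2<4$. The remainder satisfies $|Z_e|\le3/(2R)$. All further self-stresses are added to $Z_e$.

First add $3/(2R)$ times the frames of all unit squares in a square of side $CR$ that covers the support. Now $Z_e\ge0$ on diagonal links, and still $|Z_e|\le C/R$.

Suppose next that $Z_e$ is supported in a $q$-dimensional cube of side at most $CR$, parallel to the first $q<p$ axes, and that $Z_e\ge-\gamma$ with $\gamma=CR^{1-q}$. For each $\mu\le q$, consider the maximal chains of the cube parallel to axis $\mu$. Add $\gamma$ times the roof of each chain, in the plane of axes $\mu$ and $q+1$. For fixed $\mu$ these planes are disjoint, so no tension changes by more than $q\gamma\le C/R$.

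Every axis link of the cube gains $\gamma$, which cancels the old negative values. The new negative contributions lie on axis links and total at most $q\gamma/(2R)$ on each. The hypothesis therefore holds for $q+1$, and induction gives property 2. ∎

## 5. Error analysis

The *core* $\mathcal E_0$ is the set of links contained in $Q(N/4)$. We write $\operatorname{err}(\hat x)$ for the mean of $\|\hat x_i-x_i^\star\|$ over the sensors in $Q(N/2)$.

**Assumption 6.** *The network is the grid, and the outliers form a set $S\subset\mathcal E_0$. All other links satisfy $|b_e|\le\sigma$, and $\sigma+D\le1$.*

### 5.1. Below the threshold

We say that $S$ is *corrected* if, for all data and parameters that satisfy Assumption 6, every estimate obeys

$$\operatorname{err}(\hat x)\le CN\sqrt{\sigma+D},\tag{5}$$

and equals $x^\star$ at every sensor when $\sigma=D=0$. The outlier ranges may take any positive values.

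**Theorem 7 (Recovery).**

1. *If $N\ge Ch$, every $Ch$-separated set $S\subset\mathcal E_0$ is corrected.*
2. *Random outliers in $\mathcal E_0$ with mean $1\le k\le c\,m^{p/(p-1)}$ are corrected with probability at least*

$$1-Ck^2N^{1-p}-Ce^{-c\sqrt{N/h}}.$$

By (4), the first claim covers sets of $c\,m^{p/(p-1)}$ outliers, which matches Theorem 2. When $h$ is constant, this is a constant fraction of all links. The second claim matches Corollary 3 when $k^2\ll N^{p-1}$ and $N/h$ is large.

### 5.2. Above the threshold

Theorem 2 only guarantees errors as large as one outlier. On the grid, the errors accumulate.

**Theorem 8 (Error amplification).** *Let Assumption 6 hold, with $0<b\le b_e\le2b$ on $S$.*

1. *Let $C\le\delta\le N/4$ and $|S|\ge CmN/\delta$. If $S$ has a $\delta$-separated subset with at least $0.9|S|$ links, then every estimate satisfies*

$$\operatorname{err}(\hat x)\ge c\,b\,|S|(\delta/N)^{p-1}-C(\sigma+D)N.$$

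2. *For random outliers with mean $k$, where $Cm^{p/(p-1)}\le k\le cN^p$, with probability at least $1-C/k$ every estimate satisfies*

$$\operatorname{err}(\hat x)\ge c\,b\,k^{1/p}-C(\sigma+D)N.$$

Consider a large planar grid with $\sigma=D=0$. With high probability, the error is zero for $cm^2$ outliers and at least of order $bm$ for $Cm^2$ outliers. In terms of the contamination rate $\varepsilon$, the second bound reads $(cb\,\varepsilon^{1/p}-C(\sigma+D))N$, which grows with the width of the network. Both theorems are proved in Appendix A.

### 5.3. The nonconvex cost

The obstruction is created by convexification. The next result includes the case $N=2ph$, where $m$ is bounded.

**Proposition 9.** *Let Assumption 6 hold with $\sigma=0$, and let $S$ be $C$-separated. Then $x^\star$ is a strict local minimizer of $\sum_e|\ell_e(x)-d_e|$, for every admissible $h$.*

*Proof.* Let $u$ be a displacement that vanishes at the anchors, and put $s_{ij}=\langle u_i-u_j,n_{ij}\rangle$. The roofs with $R=1$ of the links of $S$ have disjoint supports. Applying (2) to each gives $\sum_S|s_e|\le2^{-1/2}\sum_{e\notin S}|s_e|$. The cost thus increases by at least

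$$(1-2^{-1/2})\sum_{e\notin S}|s_e|-O(\|u\|^2).$$

It remains to show that this sum vanishes only for $u=0$. If it vanishes, so do all the $s_e$. In forward differences, this means $\partial_\mu u^\mu=0$ and $\partial_\nu u^\mu+\partial_\mu u^\nu=0$. Then $\partial_\lambda\partial_\nu u^\mu$ is symmetric in $\lambda,\nu$ and antisymmetric in $\nu,\mu$, so it is zero. Hence $u$ is affine. It vanishes at the corners of $Q(N)$, so $u=0$. ∎

## 6. Discussion and conclusions

The convex Huber estimator can reject order $m^{p/(p-1)}$ evenly spread short outliers, and no choice of network improves this order. The limit is $m^2$ in the plane and $m^{3/2}$ in space. On the grid it becomes a design rule: anchors on the boundary must be spaced about as closely as outliers in the interior.

The impossibility results concern ranges that are too short, since a slack link carries no tension. They do not cover semidefinite relaxations, or methods that screen the data first. Recovery is proved for one family of networks, with outliers away from the boundary. We do not claim that the square root in (5) is optimal, or that the restriction $k^2\ll N^{p-1}$ for random outliers is the weakest possible.

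## Appendix A. Proofs of Theorems 7 and 8

### A.1. Definitions

Let $u=\hat x-x^\star$, which vanishes at the anchors. For $e=ij$, put

$$w_e=u_i-u_j,\qquad s_e=\langle w_e,n_{ij}\rangle,\qquad\Delta_e=\ell_e(\hat x)-\ell_e^\star.$$

The residual of $e$ is $\Delta_e+b_e$, and $\Delta_e\ge s_e$ by convexity. Taking $v=u$ and $v=x^\star$ in (2), we see that every stress satisfies

$$\sum_et_es_e=0,\qquad\Big|\sum_et_e\ell_e^\star\Big|\le\sqrt p\,N\sum_{e\in\mathcal E_A}|t_e|.\tag{6}$$

Links outside $S$ are called *clean*. The small constant $c_1$ below is fixed in Lemma 11.

**Definition 10.** A set $S\subset\mathcal E_0$ is *sparse* if its links can be given integer parameters $R_e\ge1$ such that:

- (a) each ball $B_e$ lies in $Q(N/2)$;
- (b) no link belongs to two spines;
- (c) $\sum_{e\in S:\,e'\subset B_e}1/R_e\le c_1/h$ for every link $e'$.

### A.2. Auxiliary lemmas

We build a dual certificate by interpolating with localized pieces, as is done in super-resolution [13].

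**Lemma 11.** *Let $S$ be sparse, and partition it into $S_+$ and $S_-$. There is a stress $t$ with $t=1$ on $S_+$, $t=0$ on $S_-$, and $\beta/2\le t\le5/6$ on clean links.*

*Proof.* Use $G_e^+$ for $e\in S_+$ and $G_e^-$ for $e\in S_-$. For $a\in[0,1]^S$, let $y(a)=\beta+\sum_Sa_eZ_e$.

If $c_1\le1$, condition (c) gives $R_e\ge h$. Hence $\sum_{e:\,e'\subset B_e}R_e^{1-p}\le c_1h^{1-p}$ for every $e'$. By Lemma 4, $\beta\ge ch^{1-p}$ on all axis links in $Q(N/2)$. By (a), (c) and Lemma 5, a small enough $c_1$ ensures $\beta/2\le y(a)\le1/10$ everywhere.

Consider the map that replaces $a_e$ by $1-y(a)_e$ on $S_+$ and by $y(a)_e$ on $S_-$. It is continuous and sends $[0,1]^S$ into itself, so it has a fixed point $a$. Put $t=\beta+\sum_Sa_eG_e^\pm$.

By (b), all the $P_e$ vanish on $S$, so $t$ takes the required values there. On a clean link, at most one $P_e$ is nonzero. Since $a_e\le1/10$ on $S_-$, such a link satisfies

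$$\beta/2\le t\le\tfrac1{10}+\max\{1/\sqrt2,\ 4/10\}<5/6.\qquad∎$$

**Lemma 12.** *Every sparse set is corrected.*

*Proof.* Take $t$ from Lemma 11, with $S_+=\{e\in S:b_e>0\}$. By (6), $\sum_et_e\le CmN$.

*Step 1: distortion of the links.* Move every sensor to $(1-\sigma)x_i^\star$. Since $\ell_e^\star\ge1$, clean inter-sensor links then cost nothing. Each anchor link costs at most $C\sigma N$. Therefore

$$f_D(\hat x)\le\sum_{S_+}b_e+C\sigma mN.\tag{7}$$

For a lower bound, use (1) with $\theta=t_e$ on $S$, and with $\theta=t_e(1+\tfrac15\operatorname{sign}\Delta_e)\in[0,1]$ on clean links. Put $g_e=\Delta_e-s_e+|\Delta_e|$. Using $\Delta_e\ge s_e$ and subtracting $\sum_et_es_e=0$, we obtain

$$f_D(\hat x)\ge\sum_{S_+}b_e+\frac15\sum_{e\notin S}t_eg_e-\frac65(\sigma+D)\sum_et_e.$$

Hence $\sum_{e\notin S}t_eg_e\le C(\sigma+D)mN$. Expanding $\ell_e(\hat x)^2$ gives

$$\|w_e\|^2=2\ell_e^\star(\Delta_e-s_e)+\Delta_e^2\le3g_e+g_e^2.$$

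So $\|w_e\|\le\sqrt{3g_e}+g_e$, and the Cauchy–Schwarz inequality yields

$$\sum_{e\notin S}t_e\|w_e\|\le CmN\sqrt{\sigma+D}.\tag{8}$$

*Step 2: paths to the anchors.* Put $M=N-(p-1)h$. Join each sensor in $Q(N/2)$ to an anchor along axis links, in three stages.

First increase $z^1$ to $M$, going around each outlier along the other three sides of a unit square. These sides belong to the spine of that outlier. By (b), they are clean and serve no other detour. A link is used at most $CN$ times in this stage, and its tension is at least $ch^{1-p}$.

Next, for $\nu=2,\dots,p$ in turn, round $z^\nu$ up to a multiple of $h$. The links used for $\nu$ are clean, lie in $Q(M)$, and have order at most $p-\nu+1$. Each has tension at least $ch^{\nu-p}$ and is used at most $CNh^{\nu-1}$ times.

Finally, increase $z^1$ to $N$. These links are clean and have order $1$. Each has tension at least $c$ and is used at most $CNh^{p-1}$ times.

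Altogether, each link $e$ is used at most $CNh^{p-1}t_e$ times. The error $\|u_i\|$ is at most the sum of $\|w_e\|$ along the path of $i$. By (8) and (4),

$$\sum_{i\in Q(N/2)}\|u_i\|\le CNh^{p-1}\cdot mN\sqrt{\sigma+D}\le CN^{p+1}\sqrt{\sigma+D}.$$

This is (5).

*Step 3: exact recovery.* Let $\sigma=D=0$. Then

$$f_0(\hat x)\ge\sum_{S_+}b_e+\sum_{e\notin S}\big((\Delta_e)_+-t_es_e\big)\ge\sum_{S_+}b_e+\frac16\sum_{e\notin S}(\Delta_e)_+.$$

By (7), no clean link is lengthened. By (5), the sensors in $Q(N/2)$ are exact, so no outlier link is lengthened either. Consequently, a straight chain with exact ends is exact throughout.

Each node of $h\mathbb Z^p$ lies on a straight chain between anchors. A node with $q\ge1$ coordinates outside $h\mathbb Z$ lies on a straight chain between nodes with $q-1$ such coordinates. Induction on $q$ gives $\hat x=x^\star$. ∎

### A.3. Theorems

*Proof of Theorem 7.* By Lemma 12, it suffices to show that $S$ is sparse. For the first claim, take $R_e=\lceil h/c_1\rceil$. For large $C$, the balls are disjoint and lie in $Q(N/2)$, so (a)–(c) hold.

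For the second claim, we give larger parameters to crowded outliers. Let $R^{(j)}=2^jC_2h$, where $C_2$ is a large integer constant. Let $J$ be the largest integer with $C_1R^{(J)}\le N/4$. Once $C_2$ is fixed, a small enough $c$ in the hypothesis $1\le k\le cm^{p/(p-1)}$ forces $J\ge0$, by (4).

Take nested partitions of space into cubes of side $R^{(j)}$, for $j=0,\dots,J$. Each outlier starts in the level-$0$ cube that contains its midpoint. A level-$j$ cube keeps up to

$$\kappa_j=2^p+\lceil2^{j/2}\rceil$$

of the outliers it receives, gives them the parameter $R^{(j)}$, and passes the rest to its parent.

Suppose that nothing is passed on from level $J$. Then (a) holds. At each level, a given link lies in balls that come from at most $C$ cubes. The sum in (c) is thus at most $C\sum_j\kappa_j/R^{(j)}\le C/(C_2h)$. We choose $C_2$ so that (c) holds.

Let $X_j$ be the number of outliers received by a given level-$j$ cube. We claim that $\mathbb Ee^{X_j}\le e^{2^p}$. For small $c$ we have $\mathbb EX_0\le Ck(C_2h/N)^p\le1$, so $\mathbb Ee^{X_0}\le e^{e-1}$. If the claim holds at level $j$, then

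$$\mathbb Ee^{(X_j-\kappa_j)_+}\le1+e^{2^p-\kappa_j}\le2.$$

The $2^p$ children of a cube pass on independent numbers of outliers. Hence $\mathbb Ee^{X_{j+1}}\le2^{2^p}$, which proves the claim.

Markov's inequality now gives $\mathbb P(X_J>\kappa_J)\le e^{-2^{J/2}}$. At most $C$ cubes of level $J$ meet the core, and $2^J\ge cN/h$. The assignment therefore fails with probability at most $Ce^{-c\sqrt{N/h}}$.

Finally, two spines can share a link only if a line in a link direction passes within distance $2$ of both midpoints. At most $CN^{p+1}$ pairs of core links have this property. So (b) fails with probability at most $C\varepsilon^2N^{p+1}\le Ck^2N^{1-p}$. ∎

*Proof of Theorem 8.* For the first claim, let $S'$ be the separated subset. We bound $f_D(\hat x)$ from both sides.

*Upper bound.* For $e\in S'$ with true midpoint $z_e$, define

$$T(z_e+y)=z_e+\frac{(\|y\|-b_e/2)_+}{1-b_e/\delta}\,\frac{y}{\|y\|}\qquad\text{for }0<\|y\|\le\delta/2.$$

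Let $T$ be the identity elsewhere. These balls have disjoint interiors, and $T$ is continuous. Soft thresholding is nonexpansive, so $\lambda T$ is $1$-Lipschitz for $\lambda=1-2b/\delta$. Here $\lambda>0$, because $b<\sqrt2$.

Move every sensor to $(1-\sigma)\lambda T(x_i^\star)$. Links of $S'$ and clean inter-sensor links then have length at most $d_e$, and cost nothing. Each remaining outlier costs at most $2b$. The neighbors of the anchors lie outside the balls, so they move by at most $C(\sigma+b/\delta)N$. Thus

$$f_D(\hat x)\le0.2\,b|S|+CmN(\sigma+b/\delta).\tag{9}$$

*Lower bound.* Take the self-stresses $G_e^+$, $e\in S'$, with $R=\lfloor\delta/(3C_1)\rfloor$. Their balls are disjoint and lie in $Q(N/3)$. Choose $\tau=C\delta^{1-p}$ such that every $Z_e\ge-\tau$.

Choose weights $\chi_e\in[0,1]$ that equal $1$ on the axis links in $Q(N/3)$. Let them vanish on diagonal links and on links not contained in $Q(N/2)$, and let them differ by at most $C/N$ on consecutive collinear links. Put

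$$\theta=\frac12\Big(\tau\chi+\sum_{e\in S'}G_e^+\Big).$$

Since $\delta\ge C$, Lemma 5 gives $0\le\theta\le1$, with $\theta\ge1/2$ on $S'$. By (1),

$$f_D(\hat x)\ge\sum_e\theta_es_e+0.45\,b|S|-(\sigma+D)\sum_e\theta_e.$$

By (6), the $G_e^+$ contribute nothing to $\sum_e\theta_e\ell_e^\star$ or to $\sum_e\theta_es_e$. The first fact gives $\sum_e\theta_e\le C\tau N^p$. The second, with summation by parts along the axes, gives

$$\Big|\sum_e\theta_es_e\Big|=\frac\tau2\Big|\sum_e\chi_es_e\Big|\le C\tau N^{p-1}\operatorname{err}(\hat x).$$

Combining these bounds with (9), we obtain

$$\tfrac14b|S|\le CmN(\sigma+b/\delta)+C(N/\delta)^{p-1}\big(\operatorname{err}(\hat x)+(\sigma+D)N\big).$$

The hypothesis $|S|\ge CmN/\delta$ lets us absorb the term $CmNb/\delta$ on the left. Separation gives $|S|\le C(N/\delta)^p$, so the same hypothesis implies $m\le C(N/\delta)^{p-1}$. The term $CmN\sigma$ is thus absorbed in the last term. Rearranging proves the first claim.

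*Random outliers.* Put $\delta=\gamma Nk^{-1/p}$, for a constant $\gamma\le1/4$ chosen below. A small enough $c$ in $k\le cN^p$ then ensures $\delta\ge C$. Let $W$ count the pairs of outliers whose midpoints are less than $\delta$ apart. Each link has at most $C\delta^p$ possible partners, and $\varepsilon\delta^p\le C\gamma^p$. Disjoint pairs are independent, so

$$\mathbb EW\le C\gamma^pk,\qquad\operatorname{Var}W\le\mathbb EW+Ck(\varepsilon\delta^p)^2\le Ck.$$

Fix $\gamma$ so that $\mathbb EW\le k/80$. By Chebyshev's inequality, with probability at least $1-C/k$ we have $W\le k/40$ and $|S|\ge k/2$. Deleting both members of every close pair then leaves a $\delta$-separated set of at least $0.9|S|$ links. The hypothesis $k\ge Cm^{p/(p-1)}$ gives $|S|\ge CmN/\delta$. The first claim applies, and $|S|(\delta/N)^{p-1}\ge ck^{1/p}$. ∎

## References

[1] C. Soares, J. Gomes, STRONG: Synchronous and asynchronous RObust Network localization, under Non-Gaussian noise, arXiv:2110.00594 (2021).

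[2] S. Yousefi, X.-W. Chang, B. Champagne, Distributed cooperative localization in wireless sensor networks without NLOS identification, Workshop on Positioning, Navigation and Communication (2014).

[3] C. Soares, J. Xavier, J. Gomes, Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements, IEEE Trans. Signal Process. 63 (2015).

[4] P. Tseng, Second-order cone programming relaxation of sensor network localization, SIAM J. Optim. 18 (2007).

[5] M. Bahreinian, R. Tron, A computational theory of robust localization verifiability in the presence of pure outlier measurements, arXiv:1910.05509 (2019).

[6] R. Connelly, Rigidity and energy, Invent. Math. 66 (1982).

[7] A. M.-C. So, Y. Ye, A semidefinite programming approach to tensegrity theory and realizability of graphs, ACM–SIAM Symposium on Discrete Algorithms (2006).

[8] G. Bouchitté, O. Mattei, G. W. Milton, P. Seppecher, On the forces that cable webs under tension can support and how to design cable webs to channel stresses, arXiv:1810.12421 (2018).

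[9] W. K. Allard, F. J. Almgren, The structure of stationary one dimensional varifolds with positive density, Invent. Math. 34 (1976).

[10] P. Ronceray, C. Broedersz, M. Lenz, Fiber networks amplify active stress, Proc. Natl. Acad. Sci. USA 113 (2016), arXiv:1507.05873.

[11] D. Serre, Hard spheres dynamics: weak vs strong collisions, arXiv:2002.09157 (2020).

[12] J. C. Maxwell, On reciprocal figures and diagrams of forces, Philos. Mag. 27 (1864).

[13] E. J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014).
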